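# The Optimal Embeddings of Pairwise Facility Location Mutual Information: A Round-Robin Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCORE objective of Iyer, Pham and Majee adds the total information of the classes to the submodular mutual information of all class pairs. We ask which embeddings minimize this objective for Facility Location when there are more than two classes. For balanced classes and ample dimension, one expects a regular simplex.

We show that any positive weight on the mutual information destabilizes the simplex. For the RBF kernel with bandwidth $\tau$ and an even number $K$ of classes, the global minimizers are **schedules of round-robin tournaments**. Each class collapses to a point, and the cosine between two classes is an explicit function of the round in which they meet. This description holds for all even $K\le c\,e^{1/\tau^2}$, and the range is sharp up to the constant. Throughout that range there are at least $2^{K^2/8-O(K)}$ optimal geometries.

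The mutual information term can also destroy class separation. With the cosine kernel and even $K$, all classes merge into two antipodal points. For every smooth increasing kernel, the optimal margin between classes tends to zero as $K$ grows, however large the dimension.

## 1 Introduction

Submodular information measures are used as losses for supervised representation learning [2, 3]. Iyer, Pham and Majee [1] study the geometry these losses induce, through an objective that combines Total Information (TI) with the Submodular Mutual Information (SMI) of class pairs. For Graph Cut, they identify the combined objective with centroid separation. For Facility Location (FL), they treat the two terms separately and interpret the SMI of two classes as nearest-mode overlap.

The FL function sums over the entire ground set. The mutual information of two classes therefore also receives a contribution from every third class, which a two-class analysis does not see. This raises a question: *what arrangement of $K$ classes does the combined FL objective prefer?*

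Earlier work suggests the regular simplex of neural collapse [6]. On balanced data, the simplex is optimal for the cross-entropy and supervised contrastive losses [7]. It also minimizes pair energies that are increasing and convex in the inner product (see [8]). Departures from it have been traced to class imbalance [9, 10] and to network depth [11]. Neither is present here. The third-class contributions instead create a nonsmooth three-point energy. General multi-point energies are studied in [12], but we know of no earlier solution of this one, or of a loss whose optima are classified by tournament schedules.

**Contributions.**

1. **A rank-weighted form of the objective.** We reduce the loss to an energy on $K$ points and show that the simplex is never a local minimizer.
2. **Exact global minimizers.** For the RBF kernel, we prove a lower bound whose equality cases are exactly the round-robin schedules satisfying one eigenvalue condition.
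3. **A sharp range.** For every even $K$ we construct schedules whose eigenvalue parameter is bounded by an absolute constant. For odd $K$, the same cosine profile holds up to a bounded total error.
4. **Class merging.** We solve the cosine case for even $K$, and prove that the margin vanishes as $K\to\infty$ for general kernels.

## 2 Background and Preliminaries

### 2.1 Representations and Kernels

The ground set $V$ consists of $K\ge3$ classes $C_1,\dots,C_K$ with $n$ samples each. As in [7], the embeddings $z_i$ are free unit vectors in $\mathbb R^d$. Similarities are $s_{ij}=\varphi(\langle z_i,z_j\rangle)$, where $\varphi\in C^1[-1,1]$ and $\varphi'>0$.

The RBF kernel is $\varphi(t)=e^{(t-1)/\tau^2}$. The cosine kernel and the shifted Euclidean kernel of [1] have affine $\varphi$.

### 2.2 The Facility Location SCORE Objective

Let $f(A)=\sum_{i\in V}\max_{j\in A}s_{ij}$ and $I_f(A;B)=f(A)+f(B)-f(A\cup B)$. The combined objective of [1] is

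$$\mathcal L=\alpha\sum_{c}f(C_c)+\beta\sum_{a<b}I_f(C_a;C_b),$$

with $\alpha=\lambda_{\rm TI}\ge0$ and $\beta=\lambda_{\rm SMI}>0$. Put $m_{ic}=\max_{j\in C_c}s_{ij}$. Since $x+y-\max(x,y)=\min(x,y)$, we have, as in [4],

$$I_f(C_a;C_b)=\underbrace{\sum_{i\in C_a}m_{ib}+\sum_{i\in C_b}m_{ia}}_{\text{query form}}+\underbrace{\sum_{i\notin C_a\cup C_b}\min(m_{ia},m_{ib})}_{\text{third classes}}.\tag{1}$$

We study the full expression, which is how Section 5.3 of [1] defines the mutual information. The query form [5] agrees with it when $V=C_a\cup C_b$. That form is the one used in [3] and in the proof of Theorem 6 of [1]. Summed over all pairs, it equals TI up to an additive constant, so it behaves like the case $\beta=0$.

### 2.3 Round-Robin Schedules

A **schedule** is a symmetric $K\times K$ array $R$ with zero diagonal in which each row is a permutation of $0,\dots,K-1$. Classes $a$ and $b$ meet in round $R_{ab}$. Each round is a perfect matching, so a schedule is an ordered one-factorization of the complete graph. Schedules exist exactly when $K$ is even [13].

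## 3 A Rank-Weighted View of the Objective

For unit vectors $U=(u_1,\dots,u_K)$ with Gram matrix $G$, list row $a$ in decreasing order as $1=G_{a,(0)}\ge G_{a,(1)}\ge\dots\ge G_{a,(K-1)}$. Define

$$w_r=\alpha+\beta r,\qquad E(U)=\sum_{a=1}^K\sum_{r=0}^{K-1}w_r\,\varphi(G_{a,(r)}).$$

An embedding is **collapsed** onto $U$ if $z_i=u_c$ for all $i\in C_c$. A **transversal** consists of one sample from each class.

**Theorem 1 (Reduction to one point per class).** *An embedding collapsed onto $U$ has $\mathcal L=nE(U)$, and $\min\mathcal L=n\min E$. At a global minimizer of $\mathcal L$, every transversal minimizes $E$, and inner products between different classes depend only on the two classes. If every minimizer of $E$ has $\sum_a u_a=0$, then every global minimizer of $\mathcal L$ is collapsed.*

Each global minimizer therefore has a well-defined class Gram matrix $G$.

**Theorem 2 (Instability of the simplex).** *For every $\beta>0$, an embedding collapsed onto a regular simplex is not a local minimizer of $\mathcal L$.*

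**Interpretation.** A class pays most for its similarity to the classes that are already farthest away. It gains by bringing some classes closer and pushing others farther out. Inner products are symmetric, so the classes must agree on their rankings. Schedules are exactly the arrangements in which $a$ is the $r$-th neighbor of $b$ whenever $b$ is the $r$-th neighbor of $a$.

### 3.1 Summary of Main Results

| Kernel | Regime | Global minimizers |
|---|---|---|
| RBF, $d\ge K-1$ | $\beta=0$ | Regular simplex |
| RBF, $d\ge K-1$ | $K$ even, $\beta/\alpha$ small | One for each schedule |
| RBF, $d\ge K-1$ | $K$ even, $K\le c\,e^{1/\tau^2}$ | One for each feasible schedule |
| RBF, $d\ge K-1$ | $K\le(2/e)\,e^{1/\tau^2}$ | Logarithmic cosine profile, up to bounded error |
| Cosine, any $d$ | $K$ even | Two antipodal points |
| Any kernel, any $d$ | $K\to\infty$ | Margin tends to zero |

## 4 The RBF Kernel and Round-Robin Geometry

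Throughout this section, $\varphi(t)=e^{(t-1)/\tau^2}$ and $d\ge K-1$.

### 4.1 Exact Global Minimizers

Let $\bar w$ be the geometric mean of $w_1,\dots,w_{K-1}$. For $r\ge1$, set

$$q_r=-\frac1{K-1}+\tau^2\log\frac{\bar w}{w_r},\qquad \ell_r=\log\frac{w_r}{w_1},\qquad \Delta=\log\frac{\bar w}{w_1}.$$

For a schedule $R$, let $G^R$ have unit diagonal and off-diagonal entries $q_{R_{ab}}$. Let $\Lambda^R$ have zero diagonal and off-diagonal entries $\ell_{R_{ab}}$, and put

$$\Theta(R)=\max\{v^\top\Lambda^Rv:\ \|v\|=1,\ v\perp\mathbf 1\}.$$

We call $R$ **feasible** if

$$\tau^2\big(\Delta+\Theta(R)\big)\le\frac K{K-1}.\tag{2}$$

**Theorem 3 (Minimizers are round-robin schedules).** *Let $\theta=\bar w\,\varphi(-\tfrac1{K-1})$ and $\psi(x)=e^x-1-x$. Every $U$ satisfies*

$$E(U)=K\alpha+\theta\left[K(K-1)+\frac{\|\sum_au_a\|^2}{\tau^2}+\sum_{a=1}^K\sum_{r=1}^{K-1}\psi\!\left(\frac{G_{a,(r)}-q_r}{\tau^2}\right)\right].\tag{3}$$

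*The resulting bound $\mathcal L\ge nK(\alpha+(K-1)\theta)$ is attained if and only if a feasible schedule exists. In that case, the global minimizers are exactly the collapsed embeddings with Gram matrix $G^R$ for a feasible $R$. Up to orthogonal transformations, they correspond bijectively to the feasible schedules.*

**Interpretation.** Every class sees the same list of distinct cosines $q_1>\dots>q_{K-1}$, although nothing in the data distinguishes one pair of classes from another. At $\beta=0$, all $q_r$ equal $-1/(K-1)$ and (3) selects the simplex. For $\beta>0$, the simplex exceeds the bound by the ratio of the arithmetic to the geometric mean of $w_1,\dots,w_{K-1}$, after the constant $nK\alpha$ is removed.

The effect is not special to the RBF kernel. Appendix A.3 shows that every strictly convex $\varphi$ has one minimizer per schedule when $K$ is even and $\beta/\alpha$ is small.

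### 4.2 Which Schedules Are Feasible

**Theorem 4 (Spectra of schedules).** *Let $K\ge4$ be even.*

*(a) Every schedule satisfies*

$$0\le\Theta(R)\le\log\frac{w_{K/2+1}\cdots w_{K-1}}{w_2\cdots w_{K/2}}.$$

*The upper bound is attained when $4\mid K$.*

*(b) If $K$ is a power of two, label the classes $0,\dots,K-1$ and let $R_{ab}=a\oplus b$ be the bitwise exclusive or. Then*

$$\Theta(R)=\sum_{r=1}^{K-1}(-1)^{s(r)}\ell_r<1,$$

*where $s(r)$ is the binary digit sum of $r$.*

*(c) For every even $K$, some schedule has $\Theta(R)\le210$. The number of such schedules is at least $2^{K^2/8-O(K)}$, uniformly in $\alpha$ and $\beta$.*

**Interpretation.** As $\beta/\alpha\to0$, both $\Delta$ and the bound in (a) tend to zero, so every schedule is optimal.

For arbitrary weights, the arithmetic–geometric mean inequality gives $\Delta\le\log(K/2)$. Theorem 3 therefore describes all global minimizers whenever $K$ is even and

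$$K\le c\,e^{1/\tau^2}.$$

One can take $c=2/e$ for powers of two and $c=2e^{-210}$ in general. The latter constant is not optimized. The count in (c) remains $2^{(1/8-o(1))K^2}$ after dividing by the $K!$ relabelings of the classes.

This range is sharp up to the constant. For $\alpha=0$, condition (2) and $\Theta\ge0$ force $\log (K-1)!\le K/\tau^2$. Since $K!\ge(K/e)^K$, this implies $K<4e^{1/\tau^2}$.

### 4.3 Arbitrary Numbers of Classes

For odd $K$ there is no schedule, and the bound in Theorem 3 is not attained. The cosine profile nevertheless persists.

**Theorem 5 (The profile for all $K$).** *If $\tau^2(\Delta+1)\le K/(K-1)$, then every global minimizer satisfies*

$$\frac1K\sum_{a=1}^K\sum_{r=1}^{K-1}\psi\!\left(\frac{G_{a,(r)}-q_r}{\tau^2}\right)\le\frac{\log2}4.$$

**Interpretation.** The inner sum has $K-1$ terms, yet its average over classes is below $0.18$. For $\alpha=0$, the cosine to the $r$-th nearest class is approximately $\tau^2(\log(K/r)-1)$. The nearest class thus moves closer as $K$ grows, however many dimensions are available.

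## 5 Class Merging

### 5.1 Cosine and Shifted Euclidean Kernels

**Theorem 6 (Collapse to two points).** *Let $\varphi$ be affine and $K$ even. For every $\beta>0$ and every $d$, the global minimizers are exactly the embeddings that place $K/2$ entire classes at a unit vector $e$ and the other classes at $-e$.*

### 5.2 General Kernels

**Theorem 7 (Vanishing margins).** *Fix $\varphi$, $\alpha\ge0$, $\beta>0$ and $\varepsilon\in(0,1)$. There are $\delta>0$ and $K_0$ such that, for all $K\ge K_0$ and all $d$ and $n$, every global minimizer has at least $\delta K^2$ pairs of distinct classes with $G_{ab}>1-\varepsilon$.*

**Interpretation.** When $d\ge K-1$, a simplex keeps all classes more than $\sqrt2$ apart. The objective instead makes a positive fraction of the class pairs almost coincide. By (1), the third-class terms are responsible.

## 6 Worked Examples

The following values are evaluations of the formulas above for $\alpha=0$ and $\tau^2=0.2$. They are not training experiments.

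| $K$ | Simplex cosine | $q_1$ | $q_{K-1}$ | Simplex loss / optimum | Feasible schedules |
|---|---|---|---|---|---|
| 4 | −0.333 | −0.214 | −0.434 | 1.10 | All |
| 10 | −0.111 | 0.173 | −0.266 | 1.21 | All |
| 128 | −0.008 | 0.766 | −0.203 | 1.33 | Include $a\oplus b$ |

For $K=4$, the classes occupy alternate corners of a box with three unequal sides. For $K=10$, there are $1{,}225{,}566{,}720$ one-factorizations [13], each with $9!$ orders of the rounds, and all give global minimizers. For $K=128$, the exclusive-or solution creates a binary hierarchy: the $2^k$ classes nearest to a given class, itself included, are those sharing its leading $7-k$ bits.

## 7 Conclusion

With more than two classes, pairwise Facility Location mutual information rewards unequal distances between interchangeable classes. For the RBF kernel, its optima are tournament schedules over a range that is sharp up to a constant factor. As the number of classes grows further, the margin vanishes. Using TI or the query form removes the terms that cause these effects.

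Our results concern free embeddings, full batches and equal class sizes. For the RBF kernel, the exact minimizers remain open when no schedule is feasible, which includes every odd $K$.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 1

By (1), $\mathcal L=\sum_iF(m_{i1},\dots,m_{iK})$, where

$$F(m)=\alpha\sum_cm_c+\beta\sum_{a<b}\min(m_a,m_b)=\sum_{r=0}^{K-1}w_rm_{(r)}.$$

The last equality holds because the entry of rank $r$ is the smaller entry in $r$ pairs. Hence $\mathcal L=nE(U)$ for a collapsed embedding.

For a general embedding, choose a uniformly random transversal $u_c=z_{i_c}$. Then $m_{i_ac}\ge\varphi(\langle u_a,u_c\rangle)$, and both sides equal the maximal value $\varphi(1)$ when $c=a$. With that coordinate fixed, $F$ increases at rate at least $\alpha+\beta$ in each other coordinate. Therefore

$$\mathcal L=n\,\mathbb E\sum_aF(m_{i_a1},\dots,m_{i_aK})\ge n\,\mathbb E\,E(U)\ge n\min E.$$

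A collapsed embedding attains this bound, so equality holds at every global minimizer.

Equality forces every transversal to minimize $E$. It also forces $s_{ij}=m_{ic}$ for all $i\notin C_c$ and $j\in C_c$. Thus $\langle z_i,z_j\rangle$ depends on $j$ only through its class, and by symmetry the same holds for $i$.

Finally, if every transversal sums to zero, replacing one representative shows that all samples in its class coincide. ∎

### A.2 Proof of Theorem 2

Starting from the simplex, move the entire first class along the sphere, with unit initial velocity $v$ pointing toward $u_2$. Let $H$ be the derivative of the Gram matrix.

We have $H_{12}>0$ and $\sum_{b\ne1}H_{1b}=\langle v,-u_1\rangle=0$. So the off-diagonal entries of $H$ sum to zero, and those in its first row are not all equal. Let $H_{a,(r)}$, for $r\ge1$, list the off-diagonal entries of row $a$ in decreasing order. The right derivative of $E$ is

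$$\varphi'\!\left(-\tfrac1{K-1}\right)\sum_a\sum_{r\ge1}w_rH_{a,(r)}.$$

The weights increase strictly. By Chebyshev's sum inequality, each inner sum is at most the mean weight times the row sum, with strict inequality in the first row. The derivative is therefore negative. ∎

### A.3 Proof of Theorem 3

By construction, $\sum_{r=1}^{K-1}q_r=-1$ and $w_r\varphi(q_r)=\theta$. Put $x_{a,r}=(G_{a,(r)}-q_r)/\tau^2$. For $r\ge1$,

$$w_r\varphi(G_{a,(r)})=\theta e^{x_{a,r}}=\theta\big(1+x_{a,r}+\psi(x_{a,r})\big).$$

Moreover,

$$\tau^2\sum_{a,r}x_{a,r}=\sum_{a\ne b}G_{ab}+K=\Big\|\sum_au_a\Big\|^2.$$

Summing, and adding $K\alpha$ for the terms with $r=0$, gives (3).

The function $\psi$ is nonnegative and vanishes only at zero. So the bound is attained exactly when the off-diagonal entries of every row are $q_1,\dots,q_{K-1}$ in some order. This condition already implies $\sum_au_a=0$. Since the $q_r$ are distinct and $G$ is symmetric, it says exactly that $G=G^R$ for a unique schedule $R$.

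It remains to decide when $G^R$ is a Gram matrix. We have $G^R\mathbf 1=0$ and

$$G^R=q_1\mathbf 1\mathbf 1^\top+(1-q_1)I-\tau^2\Lambda^R,\qquad 1-q_1=\frac K{K-1}-\tau^2\Delta.\tag{4}$$

Restricting to $\mathbf 1^\perp$ shows that $G^R\succeq0$ if and only if (2) holds. In that case $G^R$ has unit diagonal and rank at most $K-1$, so it is realized by unit vectors in $\mathbb R^d$. Theorem 1 completes the proof. ∎

**Other kernels.** Suppose $\varphi'$ is strictly increasing, $K$ is even and $d\ge K-1$. Put $t_0=-1/(K-1)$. For small $\beta/\alpha$, the equations $w_r\varphi'(q_r)=\theta$ have distinct solutions near $t_0$ for each $\theta\in[w_1\varphi'(t_0),\,w_{K-1}\varphi'(t_0)]$. By the intermediate value theorem, we can choose $\theta$ so that $\sum q_r=-1$.

Strict convexity gives $w_r\varphi(t)\ge w_r\varphi(q_r)+\theta(t-q_r)$, with equality only at $t=q_r$. Summing gives a lower bound with the same equality cases. Every $G^R$ annihilates $\mathbf 1$ and is close to the simplex Gram matrix, which is positive definite on $\mathbf 1^\perp$. Hence every schedule gives a global minimizer, and there are no others.

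### A.4 Proof of Theorem 4

We use repeatedly that $\ell_r$ is increasing and concave, with $\ell_{r'}-\ell_r\le\log(r'/r)$ for $r'\ge r\ge1$.

**Part (a).** If $R_{ab}=1$, the vector $e_a-e_b$ shows that $\Theta(R)\ge0$.

Let $P_r$ be the permutation matrix of round $r$. Then $\Lambda^R=\sum_r\ell_rP_r$ and $\sum_rP_r=\mathbf 1\mathbf 1^\top-I$. For a unit vector $v\perp\mathbf 1$,

$$v^\top\Lambda^Rv=-\ell_{K/2}+\sum_r(\ell_r-\ell_{K/2})\,v^\top P_rv\le\sum_{r>K/2}\ell_r-\sum_{r\le K/2}\ell_r.$$

Since $\ell_1=0$, this is the stated bound.

If $4\mid K$, split the classes into two halves. Play the first $K/2$ rounds across the halves and the remaining rounds within them. The normalized sign vector of the split gives equality.

**Part (b).** Let $K=2^p$, and write $a_i$ for the bits of $a$. The characters $\chi_S(a)=(-1)^{\sum_{i\in S}a_i}$, for nonempty $S\subseteq\{0,\dots,p-1\}$, form an eigenbasis of $\Lambda^R$ on $\mathbf 1^\perp$. The eigenvalues are $\lambda_S=\sum_{r\ge1}\chi_S(r)\ell_r$.

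With $x=e^{-\beta t}$, Frullani's integral gives $\ell_r=\int_0^\infty e^{-\alpha t}(x-x^r)\,dt/t$. Using $\sum_{r\ge1}\chi_S(r)=-1$, we obtain

$$\lambda_S=\int_0^\infty e^{-\alpha t}\Big(1-x-\prod_{i\in S}(1-x^{2^i})\prod_{i\notin S}(1+x^{2^i})\Big)\frac{dt}t.$$

This is largest when $S$ contains every bit, which proves the formula. For that $S$, the product is at least $(1-x)(1-\sum_{i\ge1}x^{2^i})$. Therefore

$$\Theta(R)\le\sum_{i\ge1}\int_0^\infty(1-x)x^{2^i}\frac{dt}t=\sum_{i\ge1}\log(1+2^{-i})<1.$$

**Part (c).** We need the following discrete form of Pólya's criterion. Write $\operatorname{dist}$ for cyclic distance.

**Lemma.** *If $h$ is nondecreasing and concave on $\{0,\dots,\lfloor m/2\rfloor\}$, then $\sum_{x,y\in\mathbb Z_m}h(\operatorname{dist}(x,y))v_xv_y\le0$ whenever $\sum_xv_x=0$.*

*Proof.* Up to an additive constant, $h$ is a nonnegative combination of the functions $\min(j,k)$ with $1\le k\le m/2$. Let $A_x$ be the arc of $k$ points starting at $x$. Then $\min(\operatorname{dist}(x,y),k)=k-|A_x\cap A_y|$, and $(|A_x\cap A_y|)_{x,y}$ is a Gram matrix. ∎

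We now place pairs of classes around a cycle, so that round numbers approximate four times the cyclic distance. One-factorizations of doubled cycles are classical [14], and we use a version with independent local choices. The idea of controlling a spectrum through the local lemma comes from [15].

*Step 1: A random schedule.* Let $m=K/2$, and label the classes $(x,\sigma)$ with $x\in\mathbb Z_m$ and $\sigma=\pm$. In round 1, $(x,+)$ meets $(x,-)$.

For $1\le j<m/2$, let $Q_j=\{4j-2,4j-1,4j,4j+1\}$. There are three ways to split $Q_j$ into two pairs. The graph $x\sim x+j$ is a union of cycles, so it is 3-colorable. Fix an assignment of splits to its vertices in which $x$ and $x+j$ receive different splits.

For each $(x,j)$, toss an independent fair coin to name the two pairs $S^+_{x,j}$ and $S^-_{x,j}$. Let $(x,\sigma)$ meet $(x+j,\sigma')$ in the unique round belonging to

$$S^\sigma_{x,j}\cap S^{-\sigma'}_{x+j,j}.$$

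The two forward matches of $(x,\sigma)$ use the rounds $S^\sigma_{x,j}$. Its two backward matches use $S^{-\sigma}_{x,j}$. So each round in $Q_j$ is a perfect matching, and the round of any fixed match is uniform on $Q_j$.

If $m$ is even, $(x,\sigma)$ meets $(x+m/2,\sigma)$ in round $K-2$ and $(x+m/2,-\sigma)$ in round $K-1$. This completes a schedule. Different coin outcomes give different schedules.

*Step 2: The mean.* For $j\ge1$, let $h(j)$ be the average of $\ell_r$ over $r\in Q_j$, and set $h(0)=h(1)-1\ge-1$. Since

$$h(2)-h(1)\le\tfrac14\log\frac{6\cdot7\cdot8\cdot9}{2\cdot3\cdot4\cdot5}<1,$$

the function $h$ is increasing and concave. Decompose

$$\Lambda^R=H+T+A+B+B^\top,$$

with the following terms.

- $H$ has entries $h(\operatorname{dist}(x,y))$. By the lemma, it is nonpositive on $\mathbf 1^\perp$.
- $T$ has entries $-h(0)$ on the diagonal $2\times2$ blocks, so $T\preceq2I$.
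- $A$ corrects the entries at distance $m/2$, if there are any. Each row has two entries of size at most $3/(K-2)$, so $\|A\|\le3$.
- $B$ has entries $\ell_{R_{ab}}-h(j)$ for $a=(x,\sigma)$, $b=(x+j,\sigma')$ and $1\le j<m/2$. These have mean zero and size at most $3/(2j)$.

Consequently, $\Theta(R)\le5+2\|B\|$.

*Step 3: Local pieces.* For each power of two $L<m/2$, cut $\mathbb Z_m$ into consecutive arcs $I$ of length $L$, with at most one shorter arc. Let $B_{L,I}$ be the part of $B$ with $x\in I$ and $L\le j<2L$. Its entries have size at most $b=3/(2L)$.

The $2\times2$ block indexed by $(x,j)$ uses only the coins $(x,j)$ and $(x+j,j)$. Points of $I$ are at distance less than $j$, so the blocks within a piece are independent.

We bound the squared inner products of the rows of $B_{L,I}$.

- At most $4L$ ordered pairs of rows have the same $x$. Each has squared inner product at most $(2Lb^2)^2$.
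- At most $4L^2$ ordered pairs have different $x$. Each inner product is a sum of at most $L$ independent centered terms bounded by $2b^2$, so its second moment is at most $4Lb^4$.

Hence

$$\mathbb E\|B_{L,I}\|^4\le\mathbb E\|B_{L,I}B_{L,I}^\top\|_F^2\le32L^3b^4=\frac{162}L.$$

By Markov's inequality, the bad event $\|B_{L,I}\|>8L^{-1/4}$ has probability at most $162/4096<1/(7e)$.

*Step 4: Avoiding all bad events.* Different values of $L$ use disjoint coins. The coins and columns of $B_{L,I}$ lie in the arc of $3L$ points beginning at the first point of $I$. For fixed $L$, each such arc meets at most six others, and each point lies in at most four of them. There are at most $3m$ pieces in total.

The Lovász local lemma [16] states the following. If each of $M$ events has probability at most $1/(e(D+1))$ and is mutually independent of all but $D$ others, then none occurs with probability at least $(1-\frac1{D+1})^M$. With $D=6$, no bad event occurs with probability at least $(6/7)^{3m}$.

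For such an outcome, fix $L$. The pieces have disjoint rows, and each column is used by at most four pieces. Thus $\|\sum_IB_{L,I}\|\le16L^{-1/4}$, and

$$\Theta(R)\le5+32\sum_{k\ge0}2^{-k/4}<210.$$

There are $m\lfloor(m-1)/2\rfloor=K^2/8-O(K)$ coins, which gives the stated count. ∎

### A.5 Proof of Theorem 5

Place the classes on $\mathbb Z_K$. Let $h(j)=(\ell_{2j-1}+\ell_{2j})/2$ for $1\le j<K/2$, and let $h(K/2)=\ell_{K-1}$ if $K$ is even. Set $h(0)=h(1)-1\ge-1$. When $h(2)$ is defined, $h(2)-h(1)\le\frac12\log6<1$. So $h$ is nondecreasing and concave.

Let $\Lambda$ have zero diagonal and off-diagonal entries $h(\operatorname{dist}(a,b))$. By the lemma in A.4, $v^\top\Lambda v\le-h(0)\|v\|^2\le\|v\|^2$ on $\mathbf 1^\perp$.

Define $G$ by (4), with $\Lambda$ in place of $\Lambda^R$. Each row contains the average of $q_{2j-1}$ and $q_{2j}$ twice for every $j<K/2$, and also contains $q_{K-1}$ when $K$ is even. Hence $G\mathbf 1=0$. The hypothesis now gives $G\succeq0$, so $G$ is realized in $\mathbb R^d$.

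Put $y_j=\frac12\log(w_{2j}/w_{2j-1})$. For this configuration, each row of the $\psi$ sum in (3) equals

$$\sum_{j<K/2}(2\cosh y_j-2)\le\sum_{j<K/2}\sinh^2y_j=\sum_{j<K/2}\frac{\beta^2}{4w_{2j-1}w_{2j}}\le\sum_{j\ge1}\frac1{4(2j-1)(2j)}=\frac{\log2}4.$$

A minimizer has no larger energy, so (3) proves the claim. ∎

### A.6 Proof of Theorem 6

An increasing affine change of $\varphi$ preserves minimizers, so take $\varphi(t)=t$. With $\kappa=(K-1)/2$,

$$E(U)=(\alpha+\beta\kappa)\Big\|\sum_au_a\Big\|^2+\beta\sum_a\sum_{r=0}^{K-1}(r-\kappa)G_{a,(r)}\ge-\beta K\sum_{r=0}^{K-1}|r-\kappa|.$$

Since $K$ is even, no coefficient $r-\kappa$ vanishes. Equality holds exactly when every row has $K/2$ entries equal to $1$ and $K/2$ entries equal to $-1$. These are the balanced antipodal configurations. They sum to zero, so Theorem 1 applies. ∎

### A.7 Proof of Theorem 7

For a probability measure $\mu$ on the closed unit ball of $\ell^2$, define

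$$J(\mu)=\mathbb E\,\varphi\big(\min(\langle X,Y\rangle,\langle X,Z\rangle)\big),\qquad J_*=\inf_\mu J(\mu),$$

where $X,Y,Z$ are independent with law $\mu$. If $A_1,A_2,\dots$ are independent uniform class labels, the first expression for $F$ in A.1 gives

$$\frac{2E(U)}{\beta K^3}=\mathbb E\,\varphi\big(\min(G_{A_1A_2},G_{A_1A_3})\big)+O(1/K).\tag{5}$$

Suppose the theorem fails. Then there are minimizers with $K\to\infty$ and $\mathbb P(G_{A_1A_2}>1-\varepsilon)\to0$. Their dimensions must tend to infinity. Otherwise, along a subsequence, a finite partition of the sphere into small sets would bound this probability away from zero.

*Step 1: An upper bound on the minimum.* Let $\mu$ be supported in $\mathbb R^k$. Sample $x_a\sim\mu$ and uniform unit vectors $\xi_a\in\mathbb R^{d-k}$, all independently. Put

$$u_a=\big(x_a,\sqrt{1-\|x_a\|^2}\,\xi_a\big).$$

For $a\ne b$, we have $\mathbb E|\langle\xi_a,\xi_b\rangle|\le(d-k)^{-1/2}$. So the expectation of (5) tends to $J(\mu)$.

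By dominated convergence, coordinate projections of any $\mu$ approximate its value of $J$. Hence the minimal value of (5) has limit superior at most $J_*$.

*Step 2: A limiting minimizer.* Pass to a subsequence along which the array $(G_{A_iA_j})_{i,j\ge1}$ converges in law. The limit is symmetric and positive semidefinite, has unit diagonal, and has a law invariant under finite permutations of the indices.

The Dovbysh–Sudakov theorem [17, Proposition 1] states that the law of such an array is a mixture of laws of arrays $(\langle h_i,h_j\rangle+a_i\delta_{ij})$. In each component, the pairs $(h_i,a_i)\in\ell^2\times[0,\infty)$ are independent and identically distributed. The unit diagonal gives $\|h_i\|\le1$.

Let $\mu$ be the law of $h_1$ in a component. Step 1 shows that the average of $J(\mu)$ over components is at most $J_*$, so $J(\mu)=J_*$ for almost every component. The portmanteau theorem gives $\mathbb P(\langle X,Y\rangle>1-\varepsilon)=0$ for almost every component. Fix a $\mu$ with both properties. Considering small balls around points of its support gives

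$$\rho:=\sup_{x\in\operatorname{supp}\mu}\|x\|^2\le1-\varepsilon.$$

*Step 3: An improvement.* Let $m=\min\varphi'$ and $M=\max\varphi'$, and set

$$\kappa=\frac m{4M},\qquad\gamma=\frac{m\varepsilon\kappa}{4M}.$$

Choose a small ball $T$ around a support point of nearly maximal norm, so that $\mu(T)>0$ and $\langle x,y\rangle\ge\rho-\gamma$ for all $x,y\in T$.

For $0<\eta<\mu(T)$, mark a sample that falls in $T$ with probability $\eta/\mu(T)$. A sample is then marked with total probability $\eta$. Append a new coordinate equal to $\sqrt\varepsilon$ for marked samples and $-\sqrt\varepsilon\,\kappa\eta$ for unmarked samples. The resulting law $\mu_\eta$ is still supported in the unit ball.

An inner product changes by $\varepsilon$, $-\varepsilon\kappa\eta$ or $\varepsilon\kappa^2\eta^2$, according to whether two, one or none of its arguments are marked. Let $D$ be the change in $\min(\langle X,Y\rangle,\langle X,Z\rangle)$. There are four cases.

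- If $X$ is unmarked, then $D\le\varepsilon\kappa^2\eta^2$.
- If only $X$ is marked, which has probability $\eta(1-\eta)^2$, then $D=-\varepsilon\kappa\eta$.
- If $X$ and exactly one other sample are marked, which has probability at most $2\eta^2$, then $D\le\gamma$. Indeed, if that sample is $Y$, the new minimum is at most $\langle X,Z\rangle\le\rho\le\langle X,Y\rangle+\gamma$.
- If all three are marked, which has probability $\eta^3$, then $D=\varepsilon$.

Combining the cases,

$$J(\mu_\eta)-J(\mu)\le\eta^2\big(M\varepsilon\kappa^2-m\varepsilon\kappa+2M\gamma\big)+O(\eta^3)=-\frac{m\varepsilon\kappa}4\eta^2+O(\eta^3).$$

This is negative for small $\eta$, contradicting $J(\mu)=J_*$. ∎
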